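# A Short Proof of the GOCMT Selection Theorem for Highly Correlated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the selection theorem for the Generalized One Covariate at a Time Multiple Testing (GOCMT) procedure of Sharifvaghefi (2021). One martingale inequality and one matrix identity show that the principal component residuals have nearly the same inner products as the idiosyncratic components. All stages of the procedure are then treated at once by linear algebra. We obtain both conclusions of the theorem for all the growth rates and signal strengths it allows. The printed assumptions need a correction, because they do not imply selection consistency. We add three variance conditions and show by counterexamples that none can be dropped.

**Keywords:** Variable Selection, Multiple Testing, Principal Components, Martingale Inequalities

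**JEL Classifications:** C38, C52, C55

## 1 Introduction

Variable selection is difficult when the candidate covariates share common factors, since irrelevant covariates are then correlated with the target. A natural remedy is to remove the leading principal components (PCs) first; see Kneip and Sarda (2011), Wang (2012) and Fan, Ke and Wang (2020). Sharifvaghefi (2021), henceforth S21, combines this remedy with the multi-stage testing procedure of Chudik et al. (2018). Theorem 1 of S21 bounds the probability that the resulting GOCMT procedure misses a signal, selects a semi-noise variable, or uses more stages than there are signals.

The only proof of that theorem known to us is the one in S21. It derives a three-regime tail bound for the rotated factor estimates, converts it into tail bounds for $t$-ratios, and then conditions on the history of the procedure. It relies on a supplement whose lemmas are numbered up to at least S1.19 and S2.10. The proof given here needs no rotation matrix, no tail bound for a ratio or an inverse matrix, and no conditioning on earlier stages. It uses only textbook facts.

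Our statement differs from the printed one in one respect. The theorem contains an unspecified constant $C_0$. If $C_0$ may depend on the critical values, the theorem is trivially true. If it may not, which is how S21 uses it, the theorem is false under the printed assumptions. We therefore prove this second version with one added assumption, each part of which is shown to be indispensable. These comments concern the text of June 15, 2021. We have not seen its supplement, or the 2025 version cited by Kapetanios et al. (2026).

Several ingredients have earlier sources. Weighted cross-sectional averages serve as factor proxies in Pesaran (2006) and Fan and Liao (2022), and give the leading term of the expansion in Bai (2003). Our matrix identity is a form of the residual argument of Davis and Kahan (1970). Bai and Ng (2020) simplify PC asymptotics by another route, which retains rotation matrices. Estimated and true idiosyncratic covariances are compared under mixing conditions by Fan, Liao and Mincheva (2013) and Fan, Masini and Medeiros (2023). The observation that the remaining signals cannot all be hidden is due to Chudik et al. (2018); we apply it to sample moments. Kapetanios et al. (2026) also work with a fixed class of conditioning sets, for a different procedure. Our martingale inequality is a standard truncated variant of Freedman (1975).

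Sections 2 and 3 describe the model and the procedure. Section 4 states the assumptions and results, Section 5 gives the counterexamples, and Section 6 concludes. All proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $a_N=\ominus(b_N)$ means that $a_N/b_N$ is eventually bounded away from zero and infinity. The positive constants $c$ and $C$ may change from line to line. They never depend on $N$, $T$, the indices or the critical values. Inequalities are asserted for all sufficiently large $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$, uniformly in any indices.

## 2 Model Setting

For $t=1,\dots,T$ and $i=1,\dots,N$, let

$$y_t=\sum_{j=1}^k\beta_jx_{jt}+u_t,\qquad x_{it}=\gamma_i'f_t+\varepsilon_{it},\tag{1}$$

where $f_t$ contains a fixed, known number $m$ of unobserved factors. The first $k$ covariates are the *signals*, the next $k^*$ are the *strong-pseudo-signals*, and the rest are *semi-noise variables*. Put

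$$\mathcal K=\{1,\dots,k+k^*\},\qquad \mathcal N=\{k+k^*+1,\dots,N\}.$$

**Every vector of $T$ observations is divided by $\sqrt T$**, so that inner products are sample moments. For example, $\mathbf x_i=T^{-1/2}(x_{i1},\dots,x_{iT})'$. With this scaling,

$$\mathbf X=\mathbf F\boldsymbol\Gamma'+\mathbf E,$$

where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$, $\mathbf E=(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_N)$, $\mathbf F$ is $T\times m$, and $\boldsymbol\Gamma$ has rows $\gamma_i'$. A set used as a subscript on a data matrix selects columns.

The regression error receives the index zero: $\mathbf x_0=\boldsymbol\varepsilon_0=\mathbf u$ and $\gamma_0=0$. We call $(i,j)$ a *cross pair* if $i$ and $j$ lie in different blocks of the partition $\{0\},\mathcal K,\mathcal N$.

## 3 The GOCMT Method

### 3.1 The Basic Idea

Let $\mathbf P$ be the orthogonal projection on $m$ leading eigenvectors of $\mathbf X\mathbf X'$. Put $\mathbf M=\mathbf I-\mathbf P$ and $\tilde{\mathbf x}_i=\mathbf M\mathbf x_i$ for $0\le i\le N$. Given the $\beta_j$, every statistic computed by GOCMT is determined by the inner products $\tilde{\mathbf x}_i'\tilde{\mathbf x}_j$. We show that these are within $O(T^{-1/2})$ of $\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j$. The three blocks are therefore nearly orthogonal, and they remain so after partialling out any covariates in $\mathcal K$.

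### 3.2 GOCMT Procedure

For $S\subseteq\{1,\dots,N\}$, let $\mathbf M_S$ project out the $m$ PCs and the columns of $\mathbf X_S$. The $t$-ratio of a further covariate $i\notin S$ is

$$t_i(S)=\frac{\sqrt T\,\mathbf x_i'\mathbf M_S\mathbf y}{\|\mathbf M_S\mathbf x_i\|\,\|\mathbf M_{S\cup\{i\}}\mathbf y\|}.\tag{2}$$

Fix $0<p<1$ and $\delta^*>\delta>0$. The critical value function is

$$c_p(N,\delta)=\Phi^{-1}\Big(1-\frac p{2N^\delta}\Big)=(1+o(1))\sqrt{2\delta\log N}.\tag{3}$$

The procedure starts from $S=\emptyset$. Each stage adds to $S$ all $i\notin S$ for which $|t_i(S)|$ exceeds the critical value. This value is $c_p(N,\delta)$ at the first stage and $c_p(N,\delta^*)$ afterwards. The procedure stops when a stage adds nothing.

Let $\hat{\mathbb S}$ be the number of stages that add a covariate. Let $\mathcal A_0$ be the event that the final set is an *approximating model*, meaning $\{1,\dots,k\}\subseteq S\subseteq\mathcal K$.

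## 4 Asymptotic Properties of GOCMT

Throughout, as in S21, $T=\ominus(N^{\kappa_1})$ with $0<\kappa_1\le2$. Thus each of $N$ and $T$ is bounded by a power of the other, and

$$N^{-1}\le CT^{-1/2}.\tag{4}$$

### 4.1 Technical Assumptions

Let $\mathcal F_t$ be generated by the factors, idiosyncratic components and errors up to time $t$. Assumptions 1–6 record what we use of the assumptions with the same numbers in S21.

**Assumption 1 (Factors).** $\mathbf F'\mathbf F$ converges in probability to a nonrandom positive definite matrix.

**Assumption 2 (Loadings).** The $\gamma_i$ are nonrandom, $\|\gamma_i\|\le C$, and $\boldsymbol\Gamma'\boldsymbol\Gamma/N$ has a positive definite limit.

**Assumption 3 (Idiosyncratic components).** For $1\le i,j\le N$:

(i) $\mathbb E\varepsilon_{it}=0$.

(ii) $|\mathbb E\varepsilon_{it}\varepsilon_{jt}|\le\sigma_{ij}$, where $\max_i\sum_j\sigma_{ij}\le C$.

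(iii) The series $(\varepsilon_{it})_t$ and $(\varepsilon_{jt})_t$ are independent if $i\in\mathcal K$ and $j\in\mathcal N$.

(iv) $\lambda_{\min}(\mathbf E_{\mathcal K}'\mathbf E_{\mathcal K})\ge c$ with probability tending to one.

(v) $k^*$ is fixed.

**Assumption 4 (Tails).** For some $s>0$, each of $|f_{\ell t}|$, $|\varepsilon_{it}|$ and $|u_t|$ exceeds any $\alpha>0$ with probability at most $C\exp(-c\alpha^s)$.

**Assumption 5 (Martingale differences).** Let each of $a_t$ and $b_t$ be a factor, an idiosyncratic component or the error. Then $\mathbb E(a_tb_t\mid\mathcal F_{t-1})=\mathbb E(a_tb_t)$, and this is zero when the two are of different kinds.

**Assumption 6 (Signals).** $k$ is fixed, and $cT^{-\vartheta}\le|\beta_j|\le C$ for $j\le k$ and some $0\le\vartheta<1/2$.

The next assumption is our addition.

**Assumption 7 (Variances).** There is a constant $L$ such that, for $1\le i\le N$:

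(i) $T^{-1}\sum_t\mathbb E\varepsilon_{it}^2\ge c$.

(ii) $T^{-1}\sum_t\mathbb Eu_t^2\ge c$.

(iii) $T^{-1}\sum_t\mathbb E(\varepsilon_{it}^2u_t^2\mid\mathcal F_{t-1})\le L$ w.o.p.

Parts (i) and (ii) keep the denominator of (2) away from zero. Part (iii) follows from Assumptions 1–6 if the error series is independent of all the other series, or if the observations are independent over time. It also holds if conditional fourth moments are bounded.

S21 words Assumption 3(iii) as independence at all pairs of dates, which we read as independence of the two series. If only pairwise independence is meant, Assumption 7(iii) should be imposed on all cross pairs, and the proof then applies as written.

### 4.2 Theoretical Findings

The first result contains everything we need about principal components. It does not use Assumption 7.

**Lemma 1.** *Under Assumptions 1–5, the following hold w.o.p.*

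*(a) $|\mathbf a'\mathbf b-\mathbb E\,\mathbf a'\mathbf b|\le T^{-1/3}$ for all columns $\mathbf a,\mathbf b$ of $(\mathbf F,\mathbf E,\mathbf u)$. These columns have norm at most $C$, and the eigenvalues of $\mathbf F'\mathbf F$ and $\mathbf E_{\mathcal K}'\mathbf E_{\mathcal K}$ are at least $c$.*

*(b) $|\tilde{\mathbf x}_i'\tilde{\mathbf x}_j-\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j|\le CT^{-1/2}$ for all $0\le i,j\le N$.*

The second result is deterministic. It covers all subsets of $\mathcal K$ at once, so it applies to subsets chosen by the data.

**Proposition 1.** *Let $k$ and $k^*$ be fixed and $|\beta_j|\le C$. Suppose that, for every $i$, the Gram matrix of $\{\tilde{\mathbf x}_j:j\in\mathcal K\cup\{0,i\}\}$ has its eigenvalues in $[c,C]$. Suppose also that $|\tilde{\mathbf x}_i'\tilde{\mathbf x}_j|\le C\eta$ for all cross pairs.*

*Then there are $c_*,C_*>0$, depending only on $c,C,k,k^*$, such that the following hold for every $S\subseteq\mathcal K$, with $U=\{1,\dots,k\}\setminus S$.*

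*(a) For a covariate $i\notin S$, $|t_i(S)|\le C_*\sqrt T\eta$ if $i\in\mathcal N$ or if $U=\emptyset$.*

*(b) If $U\ne\emptyset$, then $\max_{i\in U}|t_i(S)|\ge c_*\sqrt T\min_{j\le k}|\beta_j|-C_*\sqrt T\eta$.*

**Theorem 1.** *Under Assumptions 1–7, there is $C_0>0$, not depending on $p$, $\delta$ or $\delta^*$, such that*

$$\Pr\big(\mathcal A_0\cap\{\hat{\mathbb S}\le k\}\big)=1-O(N^{1-2C_0\delta}).\tag{5}$$

*In particular, both conclusions of Theorem 1 of S21 hold, for any $C_1>0$:*

$$\Pr(\hat{\mathbb S}>k)=O(N^{4-2C_0\delta})+O(N^{4-2C_0\delta^*})+O[\exp(-N^{C_1\kappa_1})],\tag{6}$$

$$\Pr(\mathcal A_0)=1-O(N^{4-2C_0\delta})-O(N^{5-2C_0\delta^*})-O[\exp(-N^{C_1\kappa_1})].\tag{7}$$

**Remark 1.** The theorem covers hidden signals, every $\vartheta<1/2$, and the endpoint $\kappa_1=2$. Its proof uses Assumption 4 only to bound moments of every order.

**Remark 2.** If $C_0$ could depend on $\delta$, then $C_0=1/\delta$ would give (6) and (7) under no assumptions at all. The content of the theorem is that one $C_0$ serves for all $\delta$, so that a large $\delta$ gives consistency. This is how Remark 3 of S21 uses it.

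## 5 Counterexamples

This section is not needed for the proof of Theorem 1. It shows why Assumption 7 is present.

Take $T=N$, $m=k=1$, $k^*=0$ and $\gamma_i=\beta_1=1$. Let $f_t,\varepsilon_{1t},\nu_t$ be symmetric random signs and let $g_{it}$ be standard normal. These variables are mutually independent, and independent of a sequence $(h_t,b_t)_t$. Set

$$\varepsilon_{it}=h_tg_{it}\quad(i\ge2),\qquad u_t=b_t\nu_t.$$

**DGP I.** $h_t=0$ and $b_t=1$.

**DGP II.** The $h_t$ are independent standard exponentials, and $b_t=\mathbf 1\{h_t>\log\log(t+2)\}$.

**DGP III.** Draw $\xi$ once, with $\Pr(\xi=n)=2^{-n}$ for $n\ge1$. Given $\xi$, the variables $h_t=b_t$ are independent over $t$. They equal $\sqrt\xi$ with probability $1/\xi$, and zero otherwise.

**Proposition 2.** *DGPs I, II and III satisfy Assumptions 1–7, except for parts (i), (ii) and (iii) of Assumption 7 respectively. In each, $\limsup\Pr(\mathcal A_0)<1$ for all $\delta^*>\delta>0$. Hence (7) cannot hold with $C_0$ independent of the critical values. In DGP III the same is true of (6).*

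## 6 Conclusion

The GOCMT selection theorem follows from two facts. Removing the leading PCs reproduces the idiosyncratic inner products up to $O(T^{-1/2})$. Near-orthogonality of the error, the block $\mathcal K$ and the semi-noise block then controls every stage. The argument requires two lower bounds on variances and one upper bound on a conditional variance, and the theorem fails if any of them is omitted.

## Appendix

## A Mathematical Derivations

### Additional Notations and Definitions

Call a family of random variables *moment-bounded* if, for each $q$, their $q$th absolute moments are bounded uniformly in $N$, $T$ and all indices. By Assumption 4, the $f_{\ell t}$, $\varepsilon_{it}$ and $u_t$ are moment-bounded. By the Hölder, Jensen and Minkowski inequalities, the property passes to products, to conditional expectations, and to nonrandom linear combinations whose absolute weights have bounded sum.

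By Markov's inequality, a moment-bounded variable is w.o.p. at most $T^a$ in absolute value, for each fixed $a>0$. Polynomially many events that hold w.o.p. also hold simultaneously w.o.p.

**Lemma A.1.** *Let $d_1,\dots,d_T$ be moment-bounded martingale differences for a filtration $(\mathcal G_t)$, and let $V=\sum_t\mathbb E(d_t^2\mid\mathcal G_{t-1})$. Let $x,v>0$ be nonrandom, with $v/x\ge T^{1/4}$ and $V\le v$ w.o.p. Then, for every $A$,*

$$\Pr\Big(\Big|\sum_td_t\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{4v}\Big)+O(N^{-A}).$$

*Proof.* Put $\lambda=x/(2v)$ and $\zeta_t=\min(\lambda d_t,1)$. Since $\zeta_t\le1$,

$$e^{\zeta_t}\le1+\zeta_t+\zeta_t^2\le1+\lambda d_t+\lambda^2d_t^2.$$

Hence $\mathbb E(e^{\zeta_t}\mid\mathcal G_{t-1})\le\exp\{\lambda^2\mathbb E(d_t^2\mid\mathcal G_{t-1})\}$, and iterating gives $\mathbb E\exp(\sum_t\zeta_t-\lambda^2V)\le1$.

Since $1/\lambda\ge T^{1/4}$, w.o.p. we have $\zeta_t=\lambda d_t$ for all $t$, as well as $V\le v$. If in addition $\sum_td_t>x$, the exponent $\sum_t\zeta_t-\lambda^2V$ exceeds $\lambda x-\lambda^2v=x^2/(4v)$. Apply Markov's inequality, and repeat with $-d_t$. ∎

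### Proof of Lemma 1

*Part (a).* Apply Lemma A.1 to $d_t=a_tb_t-\mathbb E(a_tb_t)$, with $x=T^{2/3}$ and $v=T^{7/6}$. The condition on $V$ holds because $V/T$ is moment-bounded. A union bound gives the first claim, and the norm bounds follow.

In particular, $\mathbf F'\mathbf F$ and $\mathbf E_{\mathcal K}'\mathbf E_{\mathcal K}$ are w.o.p. within $o(1)$ of their expectations. Assumptions 1 and 3(iv) force the eigenvalues of those expectations to stay away from zero. The same therefore holds w.o.p. for the sample matrices.

*Part (b).* Let $\mathbf W=\boldsymbol\Gamma(\boldsymbol\Gamma'\boldsymbol\Gamma)^{-1}$. By Assumption 2,

$$\boldsymbol\Gamma'\mathbf W=\mathbf I,\qquad |W_{j\ell}|\le C/N,\qquad\|\mathbf W\|\le CN^{-1/2}.$$

We compare the PCs with the cross-sectional averages $\mathbf X\mathbf W=\mathbf F+\mathbf E\mathbf W$.

**Step 1: the noise in the averages is small.** Fix $\ell$ and $0\le i\le N$, and put $\bar\varepsilon_t=\sum_{j=1}^NW_{j\ell}\varepsilon_{jt}$. Assumptions 3(ii) and 5 give

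$$|\mathbb E\bar\varepsilon_t\varepsilon_{it}|\le C/N,\qquad\mathbb E(\bar\varepsilon_t^2\mid\mathcal F_{t-1})\le C/N.$$

For the martingale differences $d_t=\bar\varepsilon_t\varepsilon_{it}-\mathbb E\bar\varepsilon_t\varepsilon_{it}$, the Cauchy–Schwarz inequality gives

$$\mathbb E(d_t^2\mid\mathcal F_{t-1})\le\mathbb E(\bar\varepsilon_t^2\varepsilon_{it}^2\mid\mathcal F_{t-1})\le CN^{-1/2}\,\mathbb E(\bar\varepsilon_t^2\varepsilon_{it}^4\mid\mathcal F_{t-1})^{1/2}.$$

By (4), $V/T^{3/4}$ is therefore moment-bounded. Lemma A.1 with $x=T^{1/2}$ and $v=T^{7/8}$ shows that $|T^{-1}\sum_td_t|\le T^{-1/2}$ w.o.p. Adding the mean and using (4) again, we have w.o.p.

$$\max_{0\le i\le N}\|(\mathbf E\mathbf W)'\boldsymbol\varepsilon_i\|\le CT^{-1/2},\qquad\|\mathbf E\mathbf W\|^2\le CT^{-1/2}.\tag{A.1}$$

The second bound follows from the first, because column $\ell$ of $(\mathbf E\mathbf W)'\mathbf E\mathbf W$ is $\sum_jW_{j\ell}(\mathbf E\mathbf W)'\boldsymbol\varepsilon_j$.

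The rest of the proof is deterministic, given (a) and (A.1).

**Step 2: the averages nearly lie in the span of the PCs.** Put $\boldsymbol\Delta=\mathbf X'\mathbf X-\boldsymbol\Gamma\mathbf F'\mathbf F\boldsymbol\Gamma'$. By (a),

$$|\Delta_{ij}|=|\gamma_i'\mathbf F'\boldsymbol\varepsilon_j+\boldsymbol\varepsilon_i'\mathbf F\gamma_j+\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j|\le\sigma_{ij}+CT^{-1/3}.$$

The norm of a symmetric matrix is at most its largest absolute row sum. With (4), this gives $\|\boldsymbol\Delta\|\le CNT^{-1/3}$.

Let $\tilde{\mathbf X}=\mathbf M\mathbf X$. Then $\|\tilde{\mathbf X}\|^2$ is the $(m+1)$th largest eigenvalue of $\mathbf X'\mathbf X$. Since $\mathbf X'\mathbf X-\boldsymbol\Delta$ has rank $m$, Weyl's inequality gives $\|\tilde{\mathbf X}\|^2\le\|\boldsymbol\Delta\|$.

The projection $\mathbf M$ commutes with $\mathbf X\mathbf X'$, so $\tilde{\mathbf X}\mathbf X'\mathbf X=\tilde{\mathbf X}\tilde{\mathbf X}'\tilde{\mathbf X}$. Equivalently,

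$$\tilde{\mathbf X}\boldsymbol\Gamma\mathbf F'\mathbf F\boldsymbol\Gamma'=\tilde{\mathbf X}(\tilde{\mathbf X}'\tilde{\mathbf X}-\boldsymbol\Delta).$$

The right side has norm at most $2\|\boldsymbol\Delta\|^{3/2}$. Multiply on the right by $\mathbf W(\mathbf F'\mathbf F)^{-1}(\boldsymbol\Gamma'\boldsymbol\Gamma)^{-1}$, whose norm is at most $CN^{-3/2}$. The left side becomes $\tilde{\mathbf X}\mathbf W$, and so

$$\|\tilde{\mathbf X}\mathbf W\|\le C(\|\boldsymbol\Delta\|/N)^{3/2}\le CT^{-1/2}.\tag{A.2}$$

**Step 3: the inner products.** Write

$$\mathbf H=\mathbf P\mathbf X\mathbf W=\mathbf F+\mathbf D,\qquad\mathbf D=\mathbf E\mathbf W-\tilde{\mathbf X}\mathbf W.$$

By (A.1) and (A.2), $\|\mathbf D'\boldsymbol\varepsilon_i\|\le CT^{-1/2}$ and $\|\mathbf D\|\le CT^{-1/4}$. The smallest singular value of $\mathbf H$ is thus at least $c$, so its $m$ columns span the range of $\mathbf P$. It follows that

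$$\|\mathbf P\boldsymbol\varepsilon_i\|\le C\|\mathbf H'\boldsymbol\varepsilon_i\|\le CT^{-1/3}.$$

Put $\mathbf e_i=\mathbf x_i-\mathbf H\gamma_i=\boldsymbol\varepsilon_i-\mathbf D\gamma_i$. The preceding bounds give $\mathbf e_i'\mathbf e_j=\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j+O(T^{-1/2})$ and $\|\mathbf P\mathbf e_i\|\le CT^{-1/4}$. Since $\mathbf M\mathbf H=\mathbf 0$, we have $\tilde{\mathbf x}_i=\mathbf M\mathbf e_i$. Therefore, uniformly in $0\le i,j\le N$,

$$\tilde{\mathbf x}_i'\tilde{\mathbf x}_j=\mathbf e_i'\mathbf e_j-(\mathbf P\mathbf e_i)'(\mathbf P\mathbf e_j)=\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j+O(T^{-1/2}).\qquad∎$$

### Proof of Proposition 1

By the Frisch–Waugh theorem, $\mathbf r_j=\mathbf M_S\mathbf x_j$ is the residual from regressing $\tilde{\mathbf x}_j$ on $\tilde{\mathbf X}_S$.

Both vectors in the denominator of (2) are linear combinations of $\{\tilde{\mathbf x}_j:j\in\mathcal K\cup\{0,i\}\}$. The first has coefficient one on $\tilde{\mathbf x}_i$, and the second has coefficient one on $\tilde{\mathbf x}_0$. Their norms are therefore at least $\sqrt c$. They are at most $\|\tilde{\mathbf x}_i\|$ and $\|\tilde{\mathbf x}_0+\sum_j\beta_j\tilde{\mathbf x}_j\|$ respectively. So the denominator lies between two positive constants, and it suffices to study the numerator.

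For a cross pair $(i,j)$,

$$\mathbf r_i'\mathbf r_j=\tilde{\mathbf x}_i'\tilde{\mathbf x}_j-\tilde{\mathbf x}_i'\tilde{\mathbf X}_S(\tilde{\mathbf X}_S'\tilde{\mathbf X}_S)^{-1}\tilde{\mathbf X}_S'\tilde{\mathbf x}_j=O(\eta),$$

because one of $i,j$ lies outside $\mathcal K$ and so forms a cross pair with every element of $S$. Since $\mathbf M_S\mathbf y=\mathbf r_0+\sum_{j\in U}\beta_j\mathbf r_j$, every covariate $i\notin S$ satisfies

$$\mathbf x_i'\mathbf M_S\mathbf y=\sum_{j\in U}\beta_j\,\mathbf r_i'\mathbf r_j+O(\eta).\tag{A.3}$$

The sum is empty if $U=\emptyset$, and it is $O(\eta)$ if $i\in\mathcal N$. This proves (a).

For (b), let $\mathbf G=(\mathbf r_i'\mathbf r_j)_{i,j\in U}$. Any vector $\sum_{j\in U}\alpha_j\mathbf r_j$ is a combination of $\{\tilde{\mathbf x}_j:j\in\mathcal K\}$ with coefficient $\alpha_j$ on $\tilde{\mathbf x}_j$ for $j\in U$. Hence $\lambda_{\min}(\mathbf G)\ge c$, and $\|\mathbf G\beta_U\|\ge c\|\beta_U\|$. Some coordinate of $\mathbf G\beta_U$ is then at least $c\min_j|\beta_j|$ in absolute value, and (A.3) gives (b). ∎

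### Proof of Theorem 1

Put $\eta=a\sqrt{\delta\log N/T}$, where the constant $a>0$ is chosen below. For large $N$, $T^{-1/2}\le\eta\le T^{-1/3}$.

For each cross pair, the products $\varepsilon_{it}\varepsilon_{jt}$ are martingale differences with $V\le LT$ w.o.p., after enlarging $L$ if necessary. If one index is zero, this follows from Assumptions 5 and 7(iii). If $i\in\mathcal K$ and $j\in\mathcal N$, use the filtration generated by these two series alone. The conditional mean is zero by Assumptions 3 and 5 and the tower property. By independence, the conditional second moment is the product of those of the two series given their own pasts. By Assumption 5 it equals $\mathbb E\varepsilon_{it}^2\,\mathbb E\varepsilon_{jt}^2\le C$.

There are $O(N)$ cross pairs. Lemma A.1 with $x=T\eta$ and $v=LT$ therefore gives

$$\Pr\big(|\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j|\le\eta\text{ for all cross pairs}\big)=1-O\big(N^{1-a^2\delta/(4L)}\big).\tag{A.4}$$

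Work on the intersection of this event with the event of Lemma 1. There, $|\tilde{\mathbf x}_i'\tilde{\mathbf x}_j|\le C\eta$ for all cross pairs. Each Gram matrix in Proposition 1 is uniformly within $o(1)$ of a block diagonal matrix with blocks $\|\mathbf u\|^2$, $\mathbf E_{\mathcal K}'\mathbf E_{\mathcal K}$ and, if $i\in\mathcal N$, $\|\boldsymbol\varepsilon_i\|^2$. By Lemma 1(a) and Assumption 7(i)–(ii), its eigenvalues lie in $[c,C]$.

Proposition 1 thus applies with constants that do not depend on $a$, $p$, $\delta$ or $\delta^*$. These quantities affect only how large $N$ must be. Choose $a=1/C_*$. By (3) and Assumption 6, for large $N$ the two bounds of the proposition satisfy

$$C_*\sqrt T\eta=\sqrt{\delta\log N}<c_p(N,\delta)<c_p(N,\delta^*)<c_*\sqrt T\min_j|\beta_j|-C_*\sqrt T\eta.$$

Consequently, a stage that starts from any $S\subseteq\mathcal K$ adds no semi-noise variable. It adds a signal if one is missing, and it adds nothing otherwise. By induction from $S=\emptyset$, the procedure stays within $\mathcal K$, collects all signals in at most $k$ stages, and then stops.

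So $\mathcal A_0\cap\{\hat{\mathbb S}\le k\}$ occurs on this intersection. Lemma 1 and (A.4) give (5) with $C_0=a^2/(8L)$, and (6) and (7) follow. ∎

### Proof of Proposition 2

In each DGP, the vector $(f_t,\varepsilon_{1t},\dots,\varepsilon_{Nt},u_t)$ has a nonrandom, bounded, diagonal second moment matrix given the past. In DGP III this matrix is the identity, even given $\xi$. Also $\mathbf F'\mathbf F=\|\boldsymbol\varepsilon_1\|^2=1$, the series $(\varepsilon_{1t})_t$ is independent of the others, and Assumption 4 holds with $s=1/3$. Thus Assumptions 1–6 hold. The claimed variance lower bounds are immediate. Assumption 7(iii) holds in DGPs I and II by independence over time.

The event $\mathcal A_0$ requires that the first stage select exactly covariate 1 and that the second select nothing.

*DGP I.* With probability tending to one, $\mathbf F$, $\boldsymbol\varepsilon_1$ and $\mathbf u$ are linearly independent and $\mathbf x_1'\mathbf x_2\ne0$. Then $\mathbf X\mathbf X'=\mathbf x_1\mathbf x_1'+(N-1)\mathbf x_2\mathbf x_2'$ has rank two, and neither $\mathbf x_1$ nor $\mathbf x_2$ is an eigenvector. So $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_N$ are nonzero multiples of one vector, and all the $|t_i(\emptyset)|$ are equal. The first stage selects everything or nothing, and $\Pr(\mathcal A_0)\to0$.

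For the other two DGPs, Lemma 1 gives w.o.p. $\tilde{\mathbf x}_i'\tilde{\mathbf x}_j=O(T^{-1/3})$ for $i\neq j$ and, uniformly in $i\ge2$,

$$\sqrt T\,\mathbf x_i'\mathbf M\mathbf y=\sqrt T\,\boldsymbol\varepsilon_i'(\boldsymbol\varepsilon_1+\mathbf u)+O(1),\qquad\sqrt T\,\mathbf x_i'\mathbf M_{\{1\}}\mathbf y=\sqrt T\,\boldsymbol\varepsilon_i'\mathbf u+O(1).$$

Given everything except the $g_{it}$, each leading term is centered normal and independent across $i$. The respective variances are

$$\tau_1^2=T^{-1}\sum_th_t^2(\varepsilon_{1t}+u_t)^2,\qquad\tau_2^2=T^{-1}\sum_th_t^2b_t^2.$$

Their largest absolute values over $i\ge2$ are therefore $(1+o_p(1))\,\tau_j\sqrt{2\log N}$, for $j=1,2$.

*DGP II.* Since $\mathbb Eb_t=1/\log(t+2)$, Chebyshev's inequality gives $\|\mathbf u\|^2\log T\to1$ in probability. Keeping only the terms with $t>\sqrt T$,

$$\tau_2^2\ge(\log\log\sqrt T)^2\,(\|\mathbf u\|^2-T^{-1/2}).$$

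So $\tau_2/\|\mathbf u\|$ and $\tau_2\sqrt{\log N}$ both diverge in probability. The denominator of $t_i(\{1\})$ is w.o.p. at most $C\|\mathbf u\|$. Hence $\max_{i\ge2}|t_i(\{1\})|/\sqrt{\log N}$ diverges in probability, and $\Pr(\mathcal A_0)\to0$.

*DGP III.* The time-invariant random scale is a familiar device for producing non-Gaussian martingale tails; compare Lesigne and Volný (2001) and Fan, Grama and Liu (2012).

Condition on $\xi=n$. This event has fixed positive probability, so the conclusions of Lemma 1 persist. By the law of large numbers, $\tau_1^2\to n+1$ and $\tau_2^2\to n$. The denominators of $t_i(\emptyset)$ and $t_i(\{1\})$ tend to $\sqrt2$ and $1$, uniformly in $i\ge2$. Thus, in conditional probability,

$$\max_{i\ge2}\frac{t_i(\emptyset)^2}{2\log N}\to\frac{n+1}2,\qquad\max_{i\ge2}\frac{t_i(\{1\})^2}{2\log N}\to n.$$

Taking any $n>\delta^*$ gives $\limsup\Pr(\mathcal A_0)\le1-2^{-n}$.

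Finally, let $n\ge6$, $\delta=n-2$ and $\delta^*=n-1$, so that $(n+1)/2<\delta<\delta^*<n$. Lemma 1 also gives $t_1(\emptyset)/\sqrt T\to1$. With conditional probability tending to one, the first stage therefore selects exactly covariate 1, and the second selects another covariate. Hence $\liminf\Pr(\hat{\mathbb S}>1)\ge2^{-n}$. Since $\delta$ can be arbitrarily large, (6) fails for every fixed $C_0$. ∎

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71(1):135–171.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Chudik, A., Kapetanios, G., and Pesaran, M. H. (2018). A one covariate at a time, multiple testing approach to variable selection in high-dimensional linear regression models. *Econometrica*, 86(4):1479–1512.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46.

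Fan, J., Ke, Y., and Wang, K. (2020). Factor-adjusted regularized model selection. *Journal of Econometrics*, 216(1):71–85.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association*, 117(538):909–924.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society: Series B*, 75(4):603–680.

Fan, J., Masini, R. P., and Medeiros, M. C. (2023). Bridging factor and sparse models. *Annals of Statistics*, 51(4):1692–1717.

Fan, X., Grama, I., and Liu, Q. (2012). Large deviation exponential inequalities for supermartingales. *Electronic Communications in Probability*, 17. arXiv:1111.1407.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118.

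Kapetanios, G., Sarafidis, V., and Ventouri, A. (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Kneip, A. and Sarda, P. (2011). Factor models and variable selection in high-dimensional regression analysis. *Annals of Statistics*, 39(5):2410–2447.

Lesigne, E. and Volný, D. (2001). Large deviations for martingales. *Stochastic Processes and their Applications*, 96(1):143–159.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 74(4):967–1012.

Sharifvaghefi, M. (2021). Variable selection in linear regressions with many highly correlated covariates. Working paper, University of Pittsburgh, June 15, 2021.

Wang, H. (2012). Factor profiled sure independence screening. *Biometrika*, 99(1):15–28.
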